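\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\CDC}{\operatorname{CDC}}
\newcommand{\SOS}{\operatorname{SOS}}
\newcommand{\iv}[1]{\llbracket #1\rrbracket}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}

\title{Modeling Generalized Special Ordered Sets via Halving}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Lyu, Hicks, and
Huchette that the generalized special ordered set constraint $\SOS k$ on $N$
variables has an ideal, non-extended mixed-integer programming (MIP)
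formulation with at most $\lceil\log_2(N-k+1)\rceil+k-2$ binary variables. The
proof is one induction, which halves the number of alternatives and roughly
halves $k$. We also derive their formulation bound for combinatorial
disjunctive constraints admitting junction trees directly, by orienting the
edges of the tree.
\end{abstract}

\section{Introduction}

Disjunctive programming, developed by Balas~\cite{balas} in the 1970s, concerns
optimization over unions of polyhedra. When the polyhedra are bounded, a point
of the union can be written as a convex combination of extreme points, and what
remains to be modeled is which multipliers may be positive together. Let $\cS$
be a collection of nonempty finite sets with union $J$, and let $\Delta^J$ be
the standard simplex in $\mathbb{R}^J$. The associated \emph{combinatorial
disjunctive constraint} (CDC)~\cite{hv} is
\[
  \lambda\in\CDC(\cS):=\bigcup_{S\in\cS}Q(S),\qquad
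  Q(S):=\{\lambda\in\Delta^J:\lambda_v=0\text{ for all }v\notin S\}.
\]

Two properties of a MIP formulation of this constraint matter here. It is
\emph{non-extended} if $\lambda$ is its only vector of continuous variables,
and \emph{ideal} if the integer variables are integral at all extreme points of
its linear relaxation. The \emph{independent branching} (IB) schemes of Vielma
and Nemhauser~\cite{vn} give formulations with both properties. Huchette and
Vielma~\cite{hv} showed that finding a small pairwise scheme, when one exists,
amounts to covering a conflict graph with few bicliques.

The special ordered sets of Beale and Tomlin~\cite{bt} are the classical
examples. In their generalization $\SOS k(N)$, the support of $\lambda$ must
lie within $k$ consecutive indices out of $N$. For $N>k\ge2$, Huchette and
Vielma~\cite{hv} used $\lceil\log_2(\lceil N/k\rceil-1)\rceil+3k$ binary
variables. Lyu, Hicks, and Huchette~\cite{lhh} showed that $|\cS|-1$ binary
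variables suffice for any CDC admitting a junction tree, and went on to lower
the count for $\SOS k(N)$ to $\lceil\log_2(N-k+1)\rceil+k-2$.

Their proof of the $\SOS k$ bound has four stages. A recursive separation
algorithm on junction trees is shown to produce a biclique cover. Its output is
computed when $N-k+1$ is a power of two. The bicliques on each level are then
merged along arithmetic progressions. Finally, the number of merged bicliques,
a sum of ceilings, is estimated in an appendix using the binary digits of
$k-2$.

\paragraph{Our contributions}
\begin{enumerate}
\item We prove the $\SOS k$ bound \cite[Theorems 5 and 6]{lhh} for all
  $N>k\ge 2$ from one lemma about intervals of integers
  (Lemma~\ref{lm:halving} and Theorem~\ref{thm:sos}). No junction tree,
  separation algorithm, or merging step is needed, and the count reduces to
  $\lceil k/2\rceil+\lfloor k/2\rfloor=k$.
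\item We obtain both pairwise IB-representability and the bound $|\cS|-1$ for
  CDCs admitting junction trees \cite[Theorems 1 and 3]{lhh} from a single
  argument (Theorem~\ref{thm:tree}). It does not use the characterization of
  pairwise IB-representability in~\cite{hv}.
\item We observe that the $\SOS k$ proof applies to any ordered collection in
  which each index occupies at most $k$ consecutive sets
  (Corollary~\ref{cor:ordered}).
\end{enumerate}
The bounds in the first two items belong to~\cite{lhh}, whose arXiv numbering we
follow. What is new is the way they are proved. In particular, our induction
unrolls to the bicliques of~\cite{lhh}, possibly enlarged
(Remark~\ref{rm:explicit}). We do not revisit the recognition of junction trees
or the extended formulations in that paper.

The closest later work treats the case in which each index lies in at most two
sets. Lyu and Hicks~\cite{lh} bound the biclique cover number in that case by
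an edge-ranking number, and Lyu, Hicks, and Huchette~\cite{lhh2} read bicliques
off the coordinates of a Gray code. We read off bicliques in the same way. Our
induction is modeled on the recursion for the reflected Gray code
(see~\cite{mutze}), with the lowest bit replaced by the bits of a Johnson
(twisted-ring) counter. The orientation argument in Section~\ref{sec:tree} is
the standard one for tree decompositions~\cite[Chapter~12]{diestel}.

\section{Preliminaries}

We write $\iv{a,b}$ for the integers from $a$ to $b$, $\iv{N}:=\iv{1,N}$, and
$\lambda(A):=\sum_{v\in A}\lambda_v$.

\begin{definition}[feasible sets and conflict graphs]
A subset of $J$ is \emph{feasible} if some member of $\cS$ contains it. The
\emph{conflict graph} has vertex set $J$, and its edges are the two-element
sets that are not feasible. A \emph{biclique cover} is a collection of complete
bipartite subgraphs that together contain every edge.
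\end{definition}

\begin{definition}[pairwise IB-representability]
If $\CDC(\cS)=\bigcap_{j=1}^t\bigl(Q(L^j)\cup Q(R^j)\bigr)$ for some
$L^j,R^j\subseteq J$, then $\CDC(\cS)$ is \emph{pairwise IB-representable} with
\emph{depth} $t$.
\end{definition}

We say that a set $W$ \emph{crosses} a pair $\{A,B\}$ if $W$ meets both $A$ and
$B$. The next proposition is known~\cite{hv,vn}. We include a proof so that
nothing below depends on a citation.

\begin{proposition}\label{prop:ideal}
Let $\{A^j,B^j\}$, $j\in\iv{t}$, be pairs of disjoint subsets of $J$ such that
\begin{equation}\label{eq:cross}
  \text{a nonempty set $W\subseteq J$ is feasible if and only if it crosses
  none of the pairs.}
\end{equation}
Then $\CDC(\cS)$ is pairwise IB-representable with depth $t$, the pairs give a
biclique cover of the conflict graph, and
\begin{equation}\label{eq:mip}
  \lambda\in\Delta^J,\qquad
  \lambda(A^j)\le z_j\le 1-\lambda(B^j),\quad z_j\in\{0,1\}
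  \qquad\forall j\in\iv{t}
\end{equation}
is an ideal, non-extended formulation of $\CDC(\cS)$.
\end{proposition}

\begin{proof}
Let $\lambda\in\Delta^J$. Its support does not cross $\{A^j,B^j\}$ exactly when
$\lambda\in Q(J\setminus A^j)\cup Q(J\setminus B^j)$, that is, exactly when
$z_j=0$ or $z_j=1$ satisfies the $j$th pair of inequalities.
So~\eqref{eq:cross} gives the IB-representation and the validity
of~\eqref{eq:mip}. Applied to two-element sets, it gives the biclique cover.

Let $(\lambda,z)$ be an extreme point of the relaxation. Each $z_j$ equals one
of its two bounds, since otherwise it could be perturbed in both directions.
Thus $z_j=\lambda(C^j)$, where $C^j$ is $A^j$ or $J\setminus B^j$. For
$v\in J$, let $e^v$ be the $v$th unit vector, and let $z^v_j$ be $1$ if
$v\in C^j$ and $0$ otherwise. The integral points $(e^v,z^v)$
satisfy~\eqref{eq:mip} because $A^j\subseteq C^j\subseteq J\setminus B^j$.
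Since $(\lambda,z)=\sum_v\lambda_v(e^v,z^v)$ is extreme, it is one of them.
\end{proof}

\section{Junction Trees and Independent Branching}\label{sec:tree}

In this section we verify~\eqref{eq:cross} with one pair for each edge of a
junction tree. Section~\ref{sec:sos} does not depend on this result.

\begin{definition}[junction trees]
A tree with vertex set $\cS$ is a \emph{junction tree} of $\CDC(\cS)$ if, for
all $S,S'\in\cS$, every vertex on the path from $S$ to $S'$ contains
$S\cap S'$.
\end{definition}

\begin{theorem}\label{thm:tree}
If $\CDC(\cS)$ admits a junction tree $\cT$, then it is pairwise
IB-representable, and its conflict graph has a biclique cover of size at most
$|\cS|-1$. An ideal, non-extended formulation with $|\cS|-1$ binary variables
and $2(|\cS|-1)$ inequalities besides variable bounds can be built from $\cT$
in $O(|\cS|^2|J|)$ time.
\end{theorem}

\begin{proof}
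For an edge $e=XY$, let $J_{e,X}$ be the union of the sets in the component of
$\cT-e$ containing $X$. Take the pair
$\{J\setminus J_{e,X},\,J\setminus J_{e,Y}\}$, which is computable in
$O(|\cS||J|)$ time. Its members are disjoint because $J_{e,X}\cup J_{e,Y}=J$.
A set $W$ does not cross it exactly when $W\subseteq J_{e,X}$ or
$W\subseteq J_{e,Y}$, and this holds for every feasible $W$.

Conversely, suppose that $W$ crosses no pair. Direct each edge $e$ toward an
end $X$ with $W\subseteq J_{e,X}$. There are fewer edges than vertices, so some
vertex $X$ has no outgoing edge. Suppose that $v\in W\setminus X$. Choose
$S\in\cS$ containing $v$, and let $e$ be the first edge on the path from $X$ to
$S$. Since $v\in J_{e,X}$, some $S'$ on the same side of $e$ as $X$ also
contains $v$. The path from $S'$ to $S$ passes through $X$, so $v\in X$, a
contradiction. Hence $W\subseteq X$, and Proposition~\ref{prop:ideal} applies.
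\end{proof}

\section{Generalized Special Ordered Sets}\label{sec:sos}

\begin{definition}[generalized special ordered sets]
For positive integers $k\le N$, the constraint $\SOS k(N)$ is $\CDC(\cS)$ with
$\cS=\{\iv{i,i+k-1}:i\in\iv{N-k+1}\}$.
\end{definition}

A nonempty $W\subseteq\iv{N}$ is therefore feasible exactly when
$\max W-\min W<k$. We say that a function $f:\mathbb{Z}\to\{0,1\}$
\emph{separates} two intervals if it is identically $0$ on one and identically
$1$ on the other. The idea of the next lemma is that two disjoint intervals
stay disjoint under the map $w\mapsto\lfloor w/2\rfloor$, unless one ends at an
even number and the other starts at the next integer. That single case is
handled by periodic functions.

\begin{lemma}\label{lm:halving}
For all integers $b\ge0$ and $k\ge2$, there is a family $\cF$ of at most
$b+k-2$ functions $\mathbb{Z}\to\{0,1\}$ such that, for all integers
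$0\le x<y<2^b$, some member of $\cF$ separates $\iv{x-k+1,x}$ and
$\iv{y,y+k-1}$.
\end{lemma}

\begin{proof}
We use induction on $b$, for all $k$ at once. For $b=0$, take $\cF=\emptyset$.
For $b\ge1$, put $m=\lceil k/2\rceil$ and $k'=\lfloor k/2\rfloor+1\ge2$, and
let $\cF'$ be a family for $b-1$ and $k'$. Let $\cF$ consist of the functions
\[
  w\mapsto f\bigl(\lfloor w/2\rfloor\bigr)\quad(f\in\cF')
  \qquad\text{and}\qquad
  g_p(w):=\Bigl\lfloor\frac{w-2p-1}{2m}\Bigr\rfloor\bmod 2\quad(0\le p<m).
\]
There are at most $(b-1)+k'-2+m=b+k-2$ of them. Given $x<y$, put
$x'=\lfloor x/2\rfloor$ and $y'=\lfloor y/2\rfloor$.

Suppose that $x'<y'$. The map $w\mapsto\lfloor w/2\rfloor$ sends $k$
consecutive integers to at most $k'$ consecutive integers, so it sends our two
intervals into $\iv{x'-k'+1,x'}$ and $\iv{y',y'+k'-1}$. Some $f\in\cF'$
separates these, and then $w\mapsto f(\lfloor w/2\rfloor)$ separates ours.

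Otherwise $x=2y'$ and $y=2y'+1$. Take $p=y'\bmod m$, so that $2m$ divides
$y-2p-1$. Then $g_p$ takes one value on the $2m$ integers ending at $x$ and the
other value on the $2m$ integers starting at $y$. Since $2m\ge k$, it separates
our intervals.
\end{proof}

\begin{theorem}\label{thm:sos}
Let $N>k\ge2$ be integers and $b=\lceil\log_2(N-k+1)\rceil$. Then $\SOS k(N)$
has an ideal, non-extended formulation~\eqref{eq:mip} with at most $b+k-2$
binary variables and at most $2(b+k-2)$ inequalities besides variable bounds.
Its conflict graph has a biclique cover of size at most $b+k-2$.
\end{theorem}

\begin{proof}
Take $\cF$ from Lemma~\ref{lm:halving}, and let $I_v:=\iv{v-k,v-1}$. For
$f\in\cF$, define the disjoint sets
\[
  A^f:=\{v\in\iv{N}:f\equiv1\text{ on }I_v\},\qquad
  B^f:=\{v\in\iv{N}:f\equiv0\text{ on }I_v\}.
\]
If $u\in A^f$ and $v\in B^f$, then $I_u\cap I_v=\emptyset$, so $|u-v|\ge k$.
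Hence a feasible set crosses no pair $\{A^f,B^f\}$. An infeasible set contains
some $u,v$ with $v-u\ge k$. Then $x=u-1$ and $y=v-k$ satisfy
$0\le x<y\le N-k<2^b$, so some $f\in\cF$ separates $I_u$ and $I_v$, and the set
crosses $\{A^f,B^f\}$. Proposition~\ref{prop:ideal} applies.
\end{proof}

For example, $\SOS 3(10)$ receives the four pairs
\[
\begin{array}{c|c|c}
  f(w) & A^f & B^f\\ \hline
  \lfloor (w-1)/4\rfloor\bmod2 & \{1,8,9\} & \{4,5\}\\
  \lfloor (w-3)/4\rfloor\bmod2 & \{2,3,10\} & \{6,7\}\\
  \lfloor (w-2)/4\rfloor\bmod2 & \{1,2,9,10\} & \{5,6\}\\
  \lfloor (w-4)/8\rfloor\bmod2 & \{1,2,3,4\} & \{7,8,9,10\}
\end{array}
\]

The proof is now complete. The following remark puts the formulation in closed
form and checks that the particular inequalities
of~\cite[Theorem~6]{lhh} are recovered as well.

\begin{remark}\label{rm:explicit}
After $s$ halvings, $k$ has become $k_s=\lceil(k-1)/2^s\rceil+1$, and the
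induction adds $m_s=\lceil k_s/2\rceil=\lceil(k-1+2^s)/2^{s+1}\rceil$
functions. With $H_s:=2^{s+1}m_s\ge k-1+2^s$, the functions in $\cF$ are
\[
  f_{s,p}(w)=\Bigl\lfloor\frac{w-(2p+1)2^s}{H_s}\Bigr\rfloor\bmod2,
  \qquad 0\le s<b,\quad 0\le p<m_s .
\]

The formulation in~\cite{lhh} starts, for $0\le s<b$ and $0\le j<2^{b-1-s}$,
from the sets
\[
  U=\iv{c-2^s+1,\,c},\qquad V=\iv{c+k,\,c+2^s+k-1},\qquad c=(2j+1)2^s .
\]
Write $j=p+qm_s$ with $0\le p<m_s$. That formulation has one pair $\{L,R\}$ for
each $(s,p)$ that occurs. It puts $U$ into $L$ and $V$ into $R$ when $q$ is
even, does the reverse when $q$ is odd, and discards indices above $N$.

We have $c=(2p+1)2^s+qH_s$. Also $I_u\subseteq\iv{c-H_s,c-1}$ for $u\in U$, and
$I_v\subseteq\iv{c,c+H_s-1}$ for $v\in V$. Hence $L\subseteq A^f$ and
$R\subseteq B^f$ for $f=f_{s,p}$, so no feasible set crosses $\{L,R\}$.
Conversely, for $u,v,x,y$ as in the proof of Theorem~\ref{thm:sos}, take the
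largest $s$ with $\lfloor x/2^s\rfloor<\lfloor y/2^s\rfloor$. These two numbers
are $2j$ and $2j+1$ for some $j<2^{b-1-s}$, which says that $u\in U$ and
$v\in V$. So the pairs $\{L,R\}$ also satisfy~\eqref{eq:cross}, and there are
at most $b+k-2$ of them.
\end{remark}

\section{A Further Application}

Lemma~\ref{lm:halving} does not require the alternatives to be translates of one
another. For $k=2$, the next statement gives the logarithmic bound for the
generalized 1D-ordered CDCs of~\cite{lhh2}.

\begin{corollary}\label{cor:ordered}
Let $\cS=\{S^0,\dots,S^{d-1}\}$ and $k\ge2$. Suppose that, for each $v\in J$,
the set $I_v:=\{i:v\in S^i\}$ is an interval with at most $k$ elements. Then
$\CDC(\cS)$ has an ideal, non-extended formulation with at most
$\lceil\log_2d\rceil+k-2$ binary variables.
\end{corollary}

\begin{proof}
Take $\cF$ for $b=\lceil\log_2d\rceil$, and define $A^f,B^f\subseteq J$ from
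these intervals $I_v$ as in Theorem~\ref{thm:sos}. A nonempty set $W$ is
feasible exactly when the intervals $I_v$, $v\in W$, have a common point. In
that case $W$ crosses no pair. Otherwise there are $u,v\in W$ with
$x:=\max I_u<\min I_v=:y$. By Lemma~\ref{lm:halving}, some $f\in\cF$ separates
$I_u$ and $I_v$, so $W$ crosses $\{A^f,B^f\}$. Proposition~\ref{prop:ideal}
applies.
\end{proof}

\end{document}
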